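\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathrm{T}}
\def\dt{\,\mathrm{d}t}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp Finite-Horizon $H_\infty$ Bounds for\\ Stochastic Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $H_\infty$ theory of Briat and Khammash aims at the inequality $\|z\|\le\gamma\|w\|$ between the output of a stochastic reaction network and a disturbance acting on its propensities. We study how closely it can be approached for time-invariant networks with input-affine propensities, no feedthrough and a finite horizon. Let $k$ be the least number of disturbance-driven reactions needed to make the output nonzero. If $k$ is finite, no locally bounded controller achieves a finite gain, and with a quadratic control cost every controller leaves a bias of order at least $\gamma^{-2(2^k-1)}$. Under a growth condition this order is exact, and the worst uncontrolled output for $\|w\|\le s$ is of order $s^{1-2^{-k}}$ as $s\to0$. For unimolecular networks with a nonnegative output matrix, whose mean dynamics have a simple largest singular value $\gamma_*>0$, the worst output is $\gamma_*s+\kappa\log(s/\log s)+O(1)$ as $s\to\infty$, with an explicit $\kappa>0$. Such logarithms also show that the Riccati equations of the theory have, in general, no representation by a constant Hamiltonian matrix. Counterparts of both laws are obtained for disturbances that only see periodic samples.
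\end{abstract}

\section{Introduction}

Stochastic reaction networks describe interacting populations whose copy numbers are too low for differential equations to be accurate \cite{AK}. External signals act on such a network by changing the rates at which its reactions fire. A weak signal therefore produces rare jumps of full size, and a strong signal produces more noise as well as a larger mean.

Briat and Khammash \cite{BK} developed optimal and $H_\infty$ control for these models by Dynamic Programming. For unimolecular networks they reduced both problems to Riccati equations of a new type, and they suggested that no Hamiltonian matrix underlies the linear-quadratic one. Later work has considered entropic and thermodynamic costs \cite{HK,KRH} and the loss caused by holding the control fixed between samples \cite{Zhong}. To our knowledge, the $H_\infty$ problem has not been revisited. Stochastic Bounded Real Lemmas are available when the disturbance enters the amplitude of a multiplicative noise \cite{HP}, including Poisson noise of fixed intensity \cite{LZ}. The noise variance is then quadratic in the disturbance.

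In a reaction network the variance is linear in the disturbance. For the reaction $\emptyset\to\boldsymbol{X}$ with constant rate $w=\eps$, output $z=X$ and $X(0)=0$, we have
\[
\|z\|^2=\eps T^2/2+\eps^2T^3/3,\qquad \|w\|^2=\eps^2T .
\]
The gain is infinite, so the inequality $\|z\|\le\gamma\|w\|$ stated in \cite[Section 5]{BK} does not hold. Its derivation omits the value of the game at the zero state, which acts as a bias in the usual sense \cite{vdS}. This example does not tell us whether a controller or a nonlinear network can remove the bias, nor what should replace the inequality. The objective of this paper is to answer these questions with matching lower and upper bounds. The networks are time-invariant and affine in their inputs, the output depends on the state only, and the horizon is finite.

We first consider general networks and small disturbances. Suppose that $k$ disturbance-driven firings are needed before the output can be nonzero. A constant disturbance $\eps$ causes them with probability of order $\eps^k$, which suggests a finite gain for $k\ge2$. We show that the gain is infinite for every finite $k$ and every locally bounded controller, because the disturbances of \cite{BK} may depend on the state. Each additional firing squares the value of the game. Under a growth condition, the optimal bias has the exact order $\gamma^{-2(2^k-1)}$, and we identify the constant for the uncontrolled network. Repeated squaring of small probabilities is known in concurrent reachability games \cite{HKM}, although it arises there from a different mechanism.

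We next consider unimolecular networks and large disturbances. Separating the mean from the noise gives $\|z\|\le\gamma_*\|w\|+O(\|w\|^{1/2})$, where $\gamma_*$ is the gain of the mean dynamics. When $\gamma_*$ is a simple positive singular value, we reduce the error term to a logarithm. When the output matrix is also nonnegative, this bound is sharp up to an additive constant and no controller improves it. The proof starts from the Riccati equation of \cite{BK} and analyzes it near its escape time, using the classical linearization of its leading block \cite{AFIJ}. Logarithmic singularities also confirm the suggestion of \cite{BK} about Hamiltonian matrices.

Finally, we measure how much information the disturbance needs. Suppose that it is only updated at $N$ periodic instants. For networks that satisfy the growth condition and reach finitely many states without inputs, the uncontrolled gain is then finite exactly when $N<k$. For the unimolecular networks above, the logarithm of $\|w\|$ is replaced by $\log N$, with the same coefficient.

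\medskip
\noindent\textbf{Notations.} The Euclidean norm is $|\cdot|$, and $\|w\|^2:=\E\int_0^T|w(t)|^2\dt$. The relation $\ge$ is entrywise. We write $a\asymp b$ when $a/b$ stays between two positive constants. The letter $c$ denotes positive constants that depend only on the data of the problem. Constants in $O_N(\cdot)$ may also depend on $N$, while those in $O(\cdot)$ do not.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} fixes the model. Disturbances that observe the network continuously are treated in Section \ref{sec:CT}, and sampled-data disturbances in Section \ref{sec:SD}.

\section{Preliminaries}\label{sec:prel}

\subsection{Stochastic reaction networks with inputs}

We consider $d$ species and $K$ reactions, where reaction $i$ moves the state $x\in\mathbb{Z}_{\ge0}^d$ to $x+\zeta_i$. The horizon $T>0$ and the initial state $X(0)=x_0$ are fixed. The following assumption holds throughout:

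\begin{hyp}\label{hyp:model}
The output is $z=h(X)$ and the propensities are
\begin{equation}\label{eq:prop}
\lambda_i(x,u,w)=f_i(x)+g_{u,i}(x)u+g_{w,i}(x)w,\qquad u\in\mathbb{R}_{\ge0}^m,\ w\in\mathbb{R}_{\ge0}^p .
\end{equation}
The scalars $f_i(x)$ and the row vectors $g_{u,i}(x)$, $g_{w,i}(x)$ are nonnegative, and they vanish when $x+\zeta_i\notin\mathbb{Z}_{\ge0}^d$.
\end{hyp}

The process is constructed by thinning $3K$ independent Poisson random measures, one for each term in \eqref{eq:prop}. They generate the filtration $(\mathcal{F}_t)$. A firing produced by a term $g_{w,i}w$ is called a \emph{hit}. With $\Delta_iW(t,x):=W(t,x+\zeta_i)-W(t,x)$, the generator is
\[
\mathbb{A}W=W_t+\sum_{i=1}^K\lambda_i\Delta_iW .
\]

A \emph{disturbance} is a nonnegative predictable process $w$ with $\|w\|<\infty$. It is a \emph{state feedback} if it is a function of $(t,X(t^-))$. A \emph{controller} is any causal rule that computes $u\ge0$ from the past of $X$ and gives a well-defined nonexplosive closed loop. This includes sampled-data controllers. A controller is \emph{locally bounded} if, for every finite set of states, there is a deterministic $b\in L_1([0,T])$ such that $|u(t)|\le b(t)$ whenever $X(t^-)$ lies in that set. All laws $u(t,x)$ that are integrable in $t$, and all bounded sampled-data laws, are locally bounded.

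\subsection{Gain, bias and hit number}

The \emph{gain} is the least $\gamma\in[0,\infty]$ such that $\|z\|\le\gamma\|w\|$ for all disturbances. We will need finer quantities:

\begin{define}
For $u=0$, the bias and the gain curve are
\[
\beta(\gamma):=\sup_w\left\{\|z\|^2-\gamma^2\|w\|^2\right\},\qquad \Phi(s):=\sup_{\|w\|\le s}\|z\| .
\]
For a fixed positive definite matrix $R$, the optimal bias is
\[
\beta^*(\gamma):=\inf_{\textnormal{controllers}}\ \sup_w J_\gamma,\qquad J_\gamma:=\|z\|^2+\|R^{1/2}u\|^2-\gamma^2\|w\|^2 .
\]
\end{define}

The cost $J_\gamma$ is that of \cite[Section 5]{BK} without terminal cost. By definition,
\begin{equation}\label{eq:dual}
\Phi(s)^2\le\gamma^2s^2+\beta(\gamma)\quad\text{for all }\gamma>0 .
\end{equation}

\begin{define}
A step $x\to x+\zeta_i$ is free if $f_i(x)>0$. It is forced if $f_i(x)=0$ and $g_{w,i}(x)\ne0$. The hit number $k$ is the least number of forced steps in a path of free and forced steps from $x_0$ to a state where $h\ne0$. If there is no such path, $k=\infty$.
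\end{define}

When $u=0$, the output vanishes until the $k$-th hit. Every value $k\ge1$ occurs with bimolecular mass-action kinetics. Indeed, the network
\begin{equation}\label{eq:chain}
\emptyset\xrightarrow{\ w\ }\boldsymbol{X}_1,\qquad \boldsymbol{X}_1+\boldsymbol{X}_j\longrightarrow\boldsymbol{X}_{j+1}\quad(1\le j<d),\qquad z=X_d,\quad x_0=0,
\end{equation}
has $k=d$. Using the reactions $2\boldsymbol{X}_j\to\boldsymbol{X}_{j+1}$ instead gives $k=2^{d-1}$.

\section{Continuous-Time $H_\infty$ Bounds for Stochastic Reaction Networks}\label{sec:CT}

This section describes the two ends of the gain curve. Small disturbances are treated for general networks, and large ones for unimolecular networks.

\subsection{General stochastic reaction networks}

If $k=\infty$, the choice $u=0$ gives $z\equiv0$. All other networks are covered by the following result, which needs no growth condition:

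\begin{theorem}\label{th:lower}
Assume that $k<\infty$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for each $\gamma\ge1$, one bounded state-feedback disturbance $\hat w_\gamma$ achieves $J_\gamma\ge c\,\gamma^{-2(2^k-1)}$ against every controller.
\item[(b)] Every locally bounded controller has infinite gain, even over bounded state-feedback disturbances.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a shortest path $x_0,\ldots,x_n$ with $h(x_n)\ne0$ and exactly $k$ forced steps. Its states are distinct. Let $i_j$ be the reaction used from $x_j$ to $x_{j+1}$. Choose $\delta\in(0,1]$ below $|h(x_n)|^2$, below $f_{i_j}(x_j)$ for the free steps, and below $|g_{w,i_j}(x_j)|$ for the forced steps. Let $G\ge1$ bound $\sum_if_i$, $\sum_i|g_{u,i}|$ and $\sum_i|g_{w,i}|$ on the path. Let $r$ be the least eigenvalue of $R$, and put $M:=2G+G^2/(4r)$.

Define $v_n,\ldots,v_0$ by $-\dot v_j=-Mv_j+\phi_j$ and $v_j(T)=0$, where $\phi_n:=\delta$ and
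\[
\phi_j:=\begin{cases}\delta v_{j+1}&\text{if the step from $x_j$ is free,}\\ \delta^2v_{j+1}^2/(4\gamma^2)&\text{if it is forced.}\end{cases}
\]
By backward induction, $0<v_j\le1$ on $[0,T)$. Moreover, if $k_j$ forced steps remain after $x_j$, then $\gamma^{2(2^{k_j}-1)}v_j$ does not depend on $\gamma$. In particular, $v_0(0)=c\,\gamma^{-2(2^k-1)}$.

Set $W(t,x_j):=v_j(t)$, and $W:=0$ off the path. When the step from $x_j$ is forced, set
\[
\hat w_\gamma(t,x_j):=\frac{\delta v_{j+1}(t)}{2\gamma^2}\,\frac{g_{w,i_j}(x_j)^\T}{|g_{w,i_j}(x_j)|},
\]
and let $\hat w_\gamma:=0$ at all other states. At $x_j$ we then have
\[
\lambda_{i_j}v_{j+1}+|z|^2-\gamma^2|\hat w_\gamma|^2\ge\phi_j,
\]
where the first term is omitted for $j=n$. The total propensity at $x_j$ is at most $G(2+|u|)$. Since $W\ge0$, it follows that, for every $u\ge0$,
\begin{equation}\label{eq:sub}
\mathbb{A}W+|z|^2+u^\T Ru-\gamma^2|\hat w_\gamma|^2\ \ge\ (M-2G-G|u|)v_j+r|u|^2\ \ge\ 0 .
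\end{equation}
The last step uses $v_j^2\le v_j$. Off the path the left-hand side is also nonnegative, because $\mathbb{A}W\ge0$ and $\hat w_\gamma=0$ there.

Apply Dynkin's formula up to the minimum of $T$ and the $l$-th jump time, and let $l\to\infty$. As $W$ is bounded and $W(T,\cdot)=0$, we obtain $J_\gamma\ge v_0(0)$. This proves (a).

For (b), let $b$ bound the controller on the path, and repeat the construction with $R=0$, $r=0$ and $M(t):=2G+Gb(t)$. Inequality \eqref{eq:sub} still holds along the closed loop. Hence $\|z\|^2-\gamma^2\|\hat w_\gamma\|^2\ge v_0(0)>0$ for every $\gamma\ge1$.
\end{proof}

The optimal gain over locally bounded controllers is therefore either zero or infinite. To show that the exponent in (a) is exact, we limit the growth of the network:

\begin{hyp}\label{hyp:growth}
The functions $f_i$ and $g_{w,i}$ have polynomial growth, and $|h(x)|\le c(1+|x|)$. There is $\mu\in\mathbb{R}_{>0}^d$ such that $f_i(x)\le c(1+|x|)$ and $|g_{w,i}(x)|\le c$ for all reactions with $\mu^\T\zeta_i>0$.
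\end{hyp}

This holds for \eqref{eq:chain} with $\mu_j=j$, and for the unimolecular networks of the next subsection. Let $X^0$ be the process with $u=w=0$. For functions $\varphi(t,x)$ of polynomial growth, define
\begin{gather*}
\mathcal{I}\varphi(t,x):=\E\left[\int_t^T\varphi(t',X^0(t'))\dt'\,\Big|\,X^0(t)=x\right],\\
\mathcal{H}\varphi(t,x):=\sum_ig_{w,i}(x)^\T\varphi(t,x+\zeta_i),\qquad
\mathcal{T}\varphi:=\tfrac14\,\mathcal{I}\big(|\mathcal{H}\varphi|^2\big).
\end{gather*}
Let $W_0:=\mathcal{I}(|h|^2)$ and $W_j:=\mathcal{T}W_{j-1}$. Each $W_j$ solves a linear backward Kolmogorov equation with a known source. We then have:

\begin{theorem}\label{th:small}
Let Assumption \ref{hyp:growth} hold and let $1\le k<\infty$. Then
\begin{equation}\label{eq:limit}
\lim_{\gamma\to\infty}\gamma^{2(2^k-1)}\beta(\gamma)=W_k(0,x_0)\in(0,\infty).
\end{equation}
Moreover, $\beta^*(\gamma)\asymp\gamma^{-2(2^k-1)}$ as $\gamma\to\infty$, and $\Phi(s)\asymp s^{1-2^{-k}}$ as $s\to0$.
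\end{theorem}

\begin{proof}
Let $u=0$ and $\ell(x):=1+\mu^\T x$. For $w=0$ we have $\mathbb{A}\ell^n\le c_n\ell^n$ for all $n\ge1$. Hence $X^0$ is nonexplosive, and $\mathcal{I}$ and $\mathcal{T}$ preserve polynomial growth. The map $\mathcal{T}$ is homogeneous of degree two. It is also continuous under pointwise convergence with a common polynomial bound.

For general $w$, there is $c_1$ such that $\sum_i\lambda_i\Delta_i(\ell^2)\le c_1\ell^2+c_1\ell|w|$ and $|h|^2\le c_1\ell^2$. The function $\Psi:=e^{(2c_1+1)(T-t)}\ell^2$ thus satisfies
\[
\mathbb{A}\Psi+|h|^2\le e^{(2c_1+1)(T-t)}\big(c_1\ell|w|-\ell^2\big)\le\gamma_0^2|w|^2
\]
for some $\gamma_0$. By localization, $X$ is nonexplosive for every disturbance. Also, for $\gamma\ge\gamma_0$ and every stopping time $\sigma$,
\begin{equation}\label{eq:Psi}
\E\left[\int_\sigma^T(|z|^2-\gamma^2|w|^2)\dt\,\Big|\,\mathcal{F}_\sigma\right]\le\Psi(\sigma,X(\sigma))\quad\text{on }\{\sigma\le T\}.
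\end{equation}
We call the left-hand side the payoff after $\sigma$.

\emph{Upper bound.} Let $\sigma_0=0$ and let $\sigma_j$ be the time of the $j$-th hit. For $\varphi\ge0$, the compensation formula gives, on $\{\sigma_j\le T\}$,
\begin{multline}\label{eq:onehit}
\E\left[\varphi(\sigma_{j+1},X(\sigma_{j+1}))1_{\sigma_{j+1}\le T}-\gamma^2\int_{\sigma_j}^{\sigma_{j+1}\wedge T}|w|^2\dt\,\Big|\,\mathcal{F}_{\sigma_j}\right]\\
=\E\left[\int_{\sigma_j}^{\sigma_{j+1}\wedge T}\big(w^\T\mathcal{H}\varphi-\gamma^2|w|^2\big)\dt\,\Big|\,\mathcal{F}_{\sigma_j}\right]\le\gamma^{-2}\,\mathcal{T}\varphi(\sigma_j,X(\sigma_j)).
\end{multline}
Indeed, the integrand is at most $|\mathcal{H}\varphi|^2/(4\gamma^2)$, and between two hits $X$ coincides with a copy of $X^0$.

By \eqref{eq:Psi} at $\sigma_{k+1}$ and \eqref{eq:onehit}, the payoff after $\sigma_k$ is at most $W_0+\gamma^{-2}\mathcal{T}\Psi$. The output vanishes before $\sigma_k$, so $k$ further applications of \eqref{eq:onehit} give
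\[
\beta(\gamma)\le\gamma^{-2(2^k-1)}\,\mathcal{T}^k\big(W_0+\gamma^{-2}\mathcal{T}\Psi\big)(0,x_0).
\]
The last factor converges to $W_k(0,x_0)$.

\emph{Lower bound.} For $j=k,\ldots,1$, use $w=\frac12\gamma^{-2^j}\mathcal{H}W_{j-1}(t,X(t^-))$ on $(\sigma_{k-j},\sigma_{k-j+1}]$, and use $w=0$ after $\sigma_k$. This disturbance has finite norm, since there are at most $k$ hits and $\mathcal{I}$, $\mathcal{H}$ preserve polynomial growth. Write its payoff after $\sigma_{k-j}$ as $\gamma^{-2(2^j-1)}Z_j(\sigma_{k-j},X(\sigma_{k-j}))$. Then $Z_0=W_0$ and
\[
Z_j(t,x)=\E\left[\int_t^T\pi(t')\Big(\tfrac12(\mathcal{H}W_{j-1})^\T\mathcal{H}Z_{j-1}-\tfrac14|\mathcal{H}W_{j-1}|^2\Big)(t',X^0(t'))\dt'\,\Big|\,X^0(t)=x\right].
\]
Here $\pi(t')=\exp(-\int_t^{t'}\sum_ig_{w,i}w)$, evaluated along $X^0$, is the conditional probability that the next hit has not yet occurred. It tends to one as $\gamma\to\infty$. By induction and dominated convergence, $Z_j\to W_j$ with a polynomial bound that is uniform in $\gamma$. This proves the limit in \eqref{eq:limit}, which is positive by Theorem \ref{th:lower}(a).

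\emph{Consequences.} The order of $\beta^*$ follows from $\beta^*\le\beta$ and Theorem \ref{th:lower}(a). The upper bound on $\Phi$ follows from \eqref{eq:dual} with $\gamma=s^{-2^{-k}}$. Conversely, $\hat w_\gamma$ satisfies
\[
\|z\|^2-\gamma^2\|\hat w_\gamma\|^2\ge c\,\gamma^{-2(2^k-1)},\qquad \|z\|^2-\tfrac14\gamma^2\|\hat w_\gamma\|^2\le\beta(\gamma/2).
\]
Subtraction gives $\|\hat w_\gamma\|\le c_2\gamma^{-2^k}$ for large $\gamma$, while $\|z\|\ge c\,\gamma^{1-2^k}$. Choosing $\gamma$ so that $s=c_2\gamma^{-2^k}$ completes the proof.
\end{proof}

A controller with a fixed weight $R$ can thus change the constant in the bias, but not its order. The structure of the network has a much larger effect. For the cascade of dimerizations on $d$ species, the exponent of $1/\gamma$ is $2(2^{2^{d-1}}-1)$.

\subsection{Unimolecular stochastic reaction networks}

We now take
\begin{equation}\label{eq:uni}
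\lambda_i=a_i^\T x+a_{i,0}+b_i^\T u+e_i^\T w,\qquad z=CX,
\end{equation}
and define $A:=\sum_i\zeta_ia_i^\T$, $E:=\sum_i\zeta_ie_i^\T$ and $d_0:=\sum_i\zeta_ia_{i,0}$. By Assumption \ref{hyp:model}, a reaction that decreases $x_j$ decreases it by one and has a propensity proportional to $x_j$. Hence $A$ is Metzler, $E\ge0$ and $d_0\ge0$. Let $\mathcal{G}$ be the compact operator on deterministic signals in $L_2([0,T])$, of any sign, given by
\[
(\mathcal{G}w)(t):=\int_0^tCe^{A(t-t')}Ew(t')\dt' .
\]

\begin{hyp}\label{hyp:simple}
The network has the form \eqref{eq:uni}, the norm $\gamma_*$ of $\mathcal{G}$ is positive, and $\gamma_*^2$ is a simple eigenvalue of $\mathcal{G}^*\mathcal{G}$.
\end{hyp}

Simplicity is automatic when $C\ge0$, $\mathcal{G}\ne0$ and the disturbance is scalar. In that case the kernel of $\mathcal{G}^*\mathcal{G}$ is positive almost everywhere, and its largest eigenvalue is simple by Jentzsch's theorem.

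Let $w_*$ be a unit eigenfunction. If $C\ge0$, its entrywise absolute value is also a maximizer of $\|\mathcal{G}w\|$, so we take $w_*\ge0$. The eigenvalue equation reads
\begin{equation}\label{eq:bvp}
\dot x_*=Ax_*+Ew_*,\quad -\dot\psi=A^\T\psi+C^\T Cx_*,\quad E^\T\psi=\gamma_*^2w_*,\quad x_*(0)=\psi(T)=0 .
\end{equation}
Put $\omega:=w_*(0)$, $\psi_0:=\psi(0)$ and $\chi:=\gamma_*^2|\omega|^2$. Lemma \ref{lem:pole} below shows that $\chi>0$, so we may define
\begin{equation}\label{eq:kappa}
\kappa:=\frac{1}{2\gamma_*\chi}\sum_{i=1}^K(e_i^\T\omega)(\zeta_i^\T\psi_0)^2 .
\end{equation}
Since $\sum_i(e_i^\T\omega)(\zeta_i^\T\psi_0)=\psi_0^\T E\omega=\chi$, we have $\kappa>0$ whenever $C\ge0$. If a scalar disturbance drives a single reaction with propensity $w$, then $\kappa=\gamma_*w_*(0)/2$.

Write $\alpha(P):=\sum_ia_i\,\zeta_i^\T P\zeta_i$, and define $\alpha_0(P)$ and $\eta(P)$ in the same way with $a_{i,0}$ and $e_i$ in place of $a_i$. In the time-to-go $\tau=T-t$, the Riccati equation of \cite[Section 5.4]{BK} splits into the blocks
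\begin{equation}\label{eq:ric}
\begin{aligned}
P'&=A^\T P+PA+C^\T C+\gamma^{-2}PEE^\T P,\\
\theta'&=(A+\gamma^{-2}EE^\T P)^\T\theta+Pd_0+\tfrac12\alpha(P)+\tfrac12\gamma^{-2}PE\eta(P),\\
\rho'&=2d_0^\T\theta+\alpha_0(P)+\gamma^{-2}\big|E^\T\theta+\tfrac12\eta(P)\big|^2,
\end{aligned}
\end{equation}
with zero values at $\tau=0$. Evaluating these functions at $T-t$, set
\[
V_\gamma(t,x):=x^\T Px+2\theta^\T x+\rho,\qquad w_\gamma(t,x):=\gamma^{-2}\big(E^\T(Px+\theta)+\tfrac12\eta(P)\big).
\]
For $u=0$, completing the square as in \cite{BK} gives
\begin{equation}\label{eq:square}
\mathbb{A}V_\gamma+|z|^2-\gamma^2|w|^2=-\gamma^2|w-w_\gamma|^2 .
\end{equation}
Doob's and Gronwall's inequalities give $\E\sup_t|X(t)|^2<\infty$ for every disturbance, so Dynkin's formula applies to quadratic functions. The main step is to describe \eqref{eq:ric} near its escape time:

\begin{lemma}\label{lem:pole}
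Under Assumption \ref{hyp:simple} we have $\chi>0$. Let $\gamma^2=\gamma_*^2+\eps$. The solution of \eqref{eq:ric} exists on $[0,T]$ if $\eps>0$, and on $[0,T)$ if $\eps=0$. Uniformly for $\eps\in[0,1]$ and $t\in[0,T]$ with $D:=\eps+\chi t>0$,
\begin{equation}\label{eq:pole}
P(T-t)=\frac{\psi_0\psi_0^\T}{D}+O(1),\qquad \theta(T-t)=\frac{\gamma_*\kappa\,\psi_0\log(1/D)+O(1)}{D}.
\end{equation}
Moreover, as $\eps\to0^+$,
\begin{equation}\label{eq:value}
\eps\,V_\gamma(0,x_0)=\gamma_*^2\kappa^2\log^2(1/\eps)+O\big(1+|\kappa|\log(1/\eps)\big).
\end{equation}
\end{lemma}

\begin{proof}
The quantity $|Cx_*|^2+2\psi^\T Ax_*+\gamma_*^2|w_*|^2$ is constant along \eqref{eq:bvp}. Hence $\chi=|Cx_*(T)|^2$. If $\chi=0$, then $\dot x_*(0)=0$ and $\dot\psi(T)=0$, so $(\dot x_*,\dot\psi,\dot w_*)$ also solves \eqref{eq:bvp}. By simplicity, $\dot w_*$ is a multiple of $w_*$. Together with $w_*(0)=0$, this gives the contradiction $w_*=0$.

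\emph{Existence.} As long as $U$ is invertible, $P=YU^{-1}$, where
\[
U'=-AU-\gamma^{-2}EE^\T Y,\qquad Y'=C^\T CU+A^\T Y,\qquad U(0)=I,\quad Y(0)=0 .
\]
The matrix $U^\T Y$ is symmetric. A vector $\xi$ lies in $\ker U(\tau)$ exactly when $(U(\tau-t)\xi,Y(\tau-t)\xi)$ solves the boundary value problem \eqref{eq:bvp} with $(\tau,\gamma)$ in place of $(T,\gamma_*)$. This kernel is therefore isomorphic to the $\gamma^2$-eigenspace for the horizon $\tau$.

For $\tau\le T$ and $\eps>0$, that eigenspace is trivial. It is also trivial for $\tau<T$ and $\eps=0$. Otherwise an eigenfunction, delayed by $T-\tau$, would be a maximizer for $\mathcal{G}$ that vanishes near $t=0$, contrary to $\omega\ne0$. Thus $U(T-t)$ is singular only at $(t,\eps)=(0,0)$. This proves existence for $P$, and then for $\theta$ and $\rho$.

\emph{The block $P$.} At the singular point, $\ker U$ is spanned by $\xi:=x_*(T)$, and $Y\xi=\psi_0$. By the symmetry of $U^\T Y$, the vector $\psi_0$ spans $\ker U^\T$. The adjugate of $U$ is hence $\nu\,\xi\psi_0^\T$ for some $\nu\ne0$. At this point,
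\[
\psi_0^\T U'\xi=-\chi,\qquad \psi_0^\T(\partial_\eps U)\xi=\|w_*\|^2=1 .
\]
The first equality follows from the equation for $U$. The second follows by integrating
\[
(Y^\T\partial_\eps U-U^\T\partial_\eps Y)'=\gamma^{-4}Y^\T EE^\T Y
\]
over $[0,T]$ and multiplying by $\xi$ on both sides. Jacobi's formula now gives $\det U(T-t)=\nu D+O(D^2)$. Therefore
\begin{equation}\label{eq:Uinv}
U(T-t)^{-1}=\xi\psi_0^\T/D+O(1)
\end{equation}
near the singular point, and elsewhere by compactness. Multiplying by $Y$ gives the estimate for $P$.

\emph{The block $\theta$.} The vector $y:=U^\T\theta$ satisfies
\[
y'=Y^\T d_0+\tfrac12U^\T\alpha(P)+\tfrac12\gamma^{-2}Y^\T E\eta(P)=O(1/D).
\]
We have $U\xi=O(D)$ and $\gamma^{-2}E^\T Y\xi=\omega+O(D)$. By \eqref{eq:kappa},
\[
\xi^\T y'=\frac{\omega^\T\eta(\psi_0\psi_0^\T)}{2D}+O(1)=\frac{\gamma_*\kappa\chi}{D}+O(1).
\]
Integration gives $y=O(1+|\log D|)$ and $\xi^\T y=\gamma_*\kappa\log(1/D)+O(1)$. The estimate for $\theta$ then follows from \eqref{eq:Uinv}.

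\emph{The block $\rho$.} Substituting \eqref{eq:pole} in \eqref{eq:ric}, and using $\gamma^{-2}|E^\T\psi_0|^2=\chi+O(D)$, we get
\[
\rho'=\chi D^{-2}\Big(\gamma_*^2\kappa^2\log^2D+O(1+|\kappa\log D|)\Big).
\]
Integrating from $D=\eps$ to $D=\eps+\chi T$ shows that $\eps\rho(T)$ has the form \eqref{eq:value}. By \eqref{eq:pole}, the terms of $V_\gamma(0,x_0)$ that contain $x_0$ are absorbed in the error.
\end{proof}

This leads to the following replacement for the Bounded Real Lemma of \cite{BK}:

\begin{theorem}\label{th:large}
Let Assumption \ref{hyp:simple} hold. Then, as $s\to\infty$,
\begin{equation}\label{eq:log}
\Phi(s)\le\gamma_*s+|\kappa|\log\frac{s}{\log s}+O(1).
\end{equation}
If $C\ge0$, then $\kappa>0$ and \eqref{eq:log} is an equality. In that case, for large $s$, the value $\Phi(s)$ is attained by an affine state feedback, and every controller has $\sup_{\|w\|\le s}\|z\|\ge\Phi(s)$.
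\end{theorem}

\begin{proof}
Put $L:=\log(s/\log s)$. By \eqref{eq:square}, $\beta(\gamma)\le V_\gamma(0,x_0)$ for $\gamma>\gamma_*$. If $\kappa\ne0$, take $\eps=\gamma_*|\kappa|L/s$, so that $\log(1/\eps)=L+O(1)$. If $\kappa=0$, take $\eps=1/s$. In both cases \eqref{eq:dual} and \eqref{eq:value} give
\[
\Phi(s)^2\le\gamma_*^2s^2+2\gamma_*|\kappa|sL+O(s),
\]
which proves \eqref{eq:log}.

Now let $C\ge0$. The equation for $P$ preserves both positive semidefiniteness and entrywise nonnegativity. Thus $\alpha(P),\eta(P)\ge0$, and $\theta$ solves a Metzler system with nonnegative forcing. It follows that $w_\gamma\ge0$, so $w_\gamma$ defines a disturbance. By \eqref{eq:square} it attains $\beta(\gamma)=V_\gamma(0,x_0)$.

The closed-loop moment equations are linear, so $\|w_\gamma\|$ is continuous in $\gamma>\gamma_*$. For a fixed $\gamma_1>\gamma$ we have $\beta(\gamma)\le\beta(\gamma_1)+\gamma_1^2\|w_\gamma\|^2$. By \eqref{eq:value}, $\|w_\gamma\|$ therefore tends to infinity as $\gamma\downarrow\gamma_*$. Hence every large $s$ equals $\|w_\gamma\|$ for some $\gamma$, and \eqref{eq:dual} is then an equality:
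\[
\Phi(s)^2-\gamma_*^2s^2=\eps s^2+\beta(\gamma).
\]
If $\eps\ge2\gamma_*\kappa L/s$, the right-hand side is at least $2\gamma_*\kappa sL$. Otherwise $\log(1/\eps)\ge L-O(1)$, and \eqref{eq:value} gives
\[
\eps s^2+\beta(\gamma)\ge2s\sqrt{\eps\beta(\gamma)}\ge2\gamma_*\kappa sL-O(s).
\]
Taking square roots proves the equality in \eqref{eq:log}.

Finally, drive the controlled and the uncontrolled network with the same Poisson measures and the same process $w$. While the controlled state dominates the uncontrolled one, every firing of the latter also occurs in the former. An extra firing can decrease $x_j$ only when the two values of $x_j$ differ, and it decreases it by one. The domination therefore persists. As $C\ge0$, the controller cannot decrease $|z|$.
\end{proof}

For the single reaction of the introduction, $\gamma_*=2T/\pi$ and $w_*(t)=\sqrt{2/T}\cos(\pi t/(2T))$. The largest norm of a counting process whose intensity has norm at most $s$ is therefore
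\[
\frac{2T}{\pi}\,s+\frac{\sqrt{2T}}{\pi}\log\frac{s}{\log s}+O(1).
\]

\subsection{Nonexistence of a Hamiltonian matrix}

The solution of a classical time-invariant Riccati equation is a rational function of the entries of $e^{\tau H}$, where $H$ is its Hamiltonian matrix \cite{AFIJ}. The equations of \cite{BK} do not share this property:

\begin{corollary}
In each of the following cases, there is no constant matrix $H$, of any size, such that the solution of the Riccati equation is a rational function of $\tau$ and of the entries of $e^{\tau H}$:
\begin{enumerate}
\item[(a)] equation \eqref{eq:ric} with $\gamma=\gamma_*$, under Assumption \ref{hyp:simple} and with $C\ge0$;
\item[(b)] the linear-quadratic equation of \cite[Theorem 6]{BK} for the reaction $\emptyset\to\boldsymbol{X}$ with rate $u$, running cost $x^2+u^2$ and no terminal cost.
\end{enumerate}
\end{corollary}

\begin{proof}
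Such a function would be meromorphic on $\mathbb{C}$. In case (a), \eqref{eq:pole} gives $|\theta(T-t)|\asymp t^{-1}\log(1/t)$ as $t\to0^+$, which is not the growth of a pole. In case (b), the first two blocks are $P'=1-P^2$ and $\theta'=-P\theta-P^2/2$. Hence $P=\tanh\tau$ and $2(\theta\cosh\tau)'=1/\cosh\tau-\cosh\tau$. This function has a nonzero residue at $\mathrm{i}\pi/2$, so it is not the derivative of a meromorphic function.
\end{proof}

\section{Sampled-Data $H_\infty$ Bounds for Stochastic Reaction Networks}\label{sec:SD}

The previous lower bounds already apply to sampled-data controllers. We now set $u=0$ and sample the disturbance instead, as is natural when it models an error of a digital device. Let $T_s:=T/N$ and $t_j:=jT_s$. The class $\mathcal{W}_N$ consists of the disturbances whose restriction to $(t_j,t_{j+1}]$ is $\mathcal{F}_{t_j}$-measurable for each $j$. Any hold function is allowed, and $\mathcal{W}_1$ is the class of deterministic disturbances. We write $\Phi_N$ for the gain curve over $\mathcal{W}_N$.

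\subsection{General stochastic reaction networks}

Over $\mathcal{W}_N$ an inequality without bias becomes possible, and the threshold is the hit number:

\begin{theorem}\label{th:SDsmall}
Let Assumption \ref{hyp:growth} hold and let $1\le k<\infty$. Assume that free steps lead from each state to only finitely many states. Then the gain over $\mathcal{W}_N$ is finite if and only if $N<k$.
\end{theorem}

\begin{proof}
Let $N<k$, and let $\sigma$ be the first time at which some sampling interval contains two hits. At most $N$ hits precede $\sigma$, so $z=0$ before $\sigma$. Up to and including $\sigma$, the state lies in the finite set $S$ of states reachable with at most $N+1$ forced steps. On $S$ the intensity of hits is at most $c|w|$.

Given $\mathcal{F}_{t_j}$, the hits in $(t_j,t_{j+1}\wedge\sigma]$ are thus dominated by a Poisson variable with mean $c\int_{t_j}^{t_{j+1}}|w|\dt$. The probability of two such hits is at most the square of this mean. The Cauchy--Schwarz inequality and a sum over $j$ give $\P(\sigma\le T)\le c\|w\|^2$. By \eqref{eq:Psi},
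\[
\|z\|^2\le\gamma_0^2\|w\|^2+\P(\sigma\le T)\max_{[0,T]\times S}\Psi\le c\|w\|^2 .
\]

Now let $N\ge k$. Cut the path from the proof of Theorem \ref{th:lower} into $k$ pieces, each with one forced step, and call their endpoints $y_0=x_0,y_1,\ldots,y_k=x_n$. By the minimality of $k$, going from $y_{j-1}$ to $y_j$ requires a hit.

Let $\eps\in(0,1)$ and $\eps_j:=\eps^{2^{k-j}}$. On $(t_{j-1},t_j]$, for $j\le k$, set all entries of $w$ to $\eps_j$ if $X(t_i)=y_i$ for all $i<j$. In all other cases set $w=0$. Under this input, the transition from $y_{j-1}$ to $y_j$ has probability $\asymp\eps_j$. The lower bound comes from following the path. The upper bound holds because the first hit has intensity $O(\eps_j)$. Consequently,
\[
\|w\|^2=O_N\Big(\sum_{j=1}^k\eps_1\cdots\eps_{j-1}\eps_j^2\Big)=O_N\big(\eps^{2^k}\big).
\]
With probability at least a constant times $\eps_1\cdots\eps_k=\eps^{2^k-1}$, the process reaches $x_n$ in the first half of $(t_{k-1},t_k]$ and stays there until $t_k$. Thus $\|z\|/\|w\|\to\infty$ as $\eps\to0$.
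\end{proof}

For example, the network \eqref{eq:chain} has a finite gain over $\mathcal{W}_N$ exactly when it has more than $N$ species.

\subsection{Unimolecular stochastic reaction networks}

For large disturbances, sampling bounds the excess over the deterministic gain:

\begin{theorem}\label{th:SDlarge}
Under Assumption \ref{hyp:simple}, there is a constant $c$, independent of $N$, such that
\[
\limsup_{s\to\infty}\big(\Phi_N(s)-\gamma_*s\big)\le|\kappa|\log N+c .
\]
If $C\ge0$, then also $\liminf_{s\to\infty}\big(\Phi_N(s)-\gamma_*s\big)\ge\kappa\log N-c$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Every $w\in\mathcal{W}_N$ is deterministic on $[0,T_s]$. For $\gamma^2=\gamma_*^2+\eps$ with $\eps\in(0,1]$, identity \eqref{eq:square} on $[T_s,T]$ gives
\[
\|z\|^2-\gamma^2\|w\|^2\le\E\int_0^{T_s}(|z|^2-\gamma^2|w|^2)\dt+\E V_\gamma(T_s,X(T_s)).
\]
On $[0,T_s]$, the mean of $X$ is $m_0+x$ and its covariance is $\Sigma_0+\Sigma$. Here $m_0$ and $\Sigma_0$ do not depend on $w$, while
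\[
\dot x=Ax+Ew,\qquad \dot\Sigma=A\Sigma+\Sigma A^\T+\sum_i(a_i^\T x+e_i^\T w)\zeta_i\zeta_i^\T
\]
with zero initial values. The bound thus equals $Q_\gamma(w)+\Lambda_\gamma(w)+O_N(1)$, where
\begin{align*}
Q_\gamma(w)&:=\int_0^{T_s}(|Cx|^2-\gamma^2|w|^2)\dt+\big[x^\T Px\big]_{t=T_s},\\
\Lambda_\gamma(w)&:=\int_0^{T_s}\big(2m_0^\T C^\T Cx+\tr(C^\T C\Sigma)\big)\dt+\big[2(Pm_0+\theta)^\T x+\tr(P\Sigma)\big]_{t=T_s}.
\end{align*}
The linear functional $\Lambda_\gamma$ is bounded and depends continuously on $\gamma\ge\gamma_*$.

Extend $w|_{[0,T_s]}$ to a deterministic signal $\tilde w$ on $[0,T]$ by applying the feedback $\gamma^{-2}E^\T Px$ to $\dot x=Ax+E\tilde w$. Write $\tilde w=a w_*+w^\perp$ with $w^\perp$ orthogonal to $w_*$. The equation for $P$ and the spectral gap of $\mathcal{G}^*\mathcal{G}$ give
\[
Q_\gamma(w)=\|\mathcal{G}\tilde w\|^2-\gamma^2\|\tilde w\|^2\le-\eps a^2-c\|w^\perp\|^2 .
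\]
Maximizing over $a$ and $w^\perp$ yields
\[
\|z\|^2-\gamma^2\|w\|^2\le\frac{\Lambda_\gamma(w_*)^2}{4\eps}+O_N(1).
\]
Take $\eps=q/s$, let $s\to\infty$, and optimize over $q>0$. The upper limit in the statement is then at most $|\Lambda_{\gamma_*}(w_*)|/(2\gamma_*)$. For $w=w_*$ we have $x=tE\omega+O(t^2)$ and $\Sigma=O(t)$. By \eqref{eq:pole} with $D=\chi T_s$, the term $2\theta^\T x$ equals $2\gamma_*\kappa\log N+O(1)$, and all other terms of $\Lambda_{\gamma_*}(w_*)$ are $O(1)$.

\emph{Lower bound.} Let $C\ge0$ and $\gamma=\gamma_*$. Use $w=sw_*$ on $[0,T_s]$. On each later interval $(t_j,t_{j+1}]$, use
\[
w=\gamma_*^{-2}E^\T P\hat x,\qquad \dot{\hat x}=A\hat x+d_0+Ew,\qquad \hat x(t_j)=X(t_j).
\]
Then $w\ge0$, $w\in\mathcal{W}_N$, and $\hat x(t)=\E[X(t)\,|\,\mathcal{F}_{t_j}]$. Since $\psi=Px_*$ for $t>0$, we have $\E X=sx_*+m_1$, where $m_1\ge0$ does not depend on $s$. Therefore
\[
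\E w=sw_*+O_N(1),\qquad \E\lambda_i=s\big(e_i^\T\omega+O(t)\big)+O_N(1).
\]
The fluctuations of $X$ obey linear equations driven by martingales with these intensities. Hence the covariance of $X$ is $O_N(s)$, and
\[
\E|X-\hat x|^2\le c\,sT_s+O_N(1),\qquad \|w\|=s+O_N(1).
\]

Dynkin's formula for $x^\T Px$ on $[T_s,T]$ gives
\begin{multline*}
\|z\|^2-\gamma_*^2\|w\|^2=\E\int_0^{T_s}(|z|^2-\gamma_*^2|w|^2)\dt+\E\big[X^\T PX\big]_{t=T_s}\\
+\E\int_{T_s}^T\Big(2d_0^\T PX+\sum_i\lambda_i\,\zeta_i^\T P\zeta_i-\gamma_*^{-2}|E^\T P(X-\hat x)|^2\Big)\dt .
\end{multline*}
By Jensen's inequality and nonnegativity, the first two terms add up to at least $s^2Q_{\gamma_*}(w_*)$. This is zero, because $\frac{\mathrm{d}}{\mathrm{d}t}(\psi^\T x_*)=\gamma_*^2|w_*|^2-|Cx_*|^2$. Also $d_0^\T PX\ge0$. By \eqref{eq:pole} and \eqref{eq:kappa},
\begin{align*}
\E\sum_i\lambda_i\,\zeta_i^\T P\zeta_i&=s\big(2\gamma_*\kappa/t+O(1)\big)+O_N(1),\\
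\E|E^\T P(X-\hat x)|^2&\le c\,sT_s/t^2+O_N(1).
\end{align*}
Integrating over $[T_s,T]$, we obtain
\[
\|z\|^2-\gamma_*^2\|w\|^2\ge s\,(2\gamma_*\kappa\log N-c)-O_N(1).
\]
The norm $\|w\|=s+O_N(1)$ is continuous in $s$, so it takes all large values. Taking square roots proves the claim.
\end{proof}

The proof shows where the logarithm comes from. A fluctuation at a small time $t$ is worth an amount proportional to $1/t$ to a disturbance that can react to it. Each dyadic time scale between $T_s$ and $T$ thus contributes about equally.

\section{Concluding statements}

For the networks considered here, a finite $L_2$-gain against state-dependent disturbances is out of reach of locally bounded controllers unless the disturbance cannot excite the uncontrolled output at all. The inequalities that do hold are governed by two explicit quantities. Under Assumption \ref{hyp:growth}, the hit number $k$ fixes the order of the optimal bias. For unimolecular networks with $C\ge0$ that satisfy Assumption \ref{hyp:simple}, the coefficient $\kappa$ fixes the excess over the deterministic gain.

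For output matrices with entries of both signs, Theorems \ref{th:large} and \ref{th:SDlarge} give only upper bounds. The constraint $w\ge0$ may then be active, and a controller may lower the slope of the gain curve. Finding the sharp correction in that case, and in the presence of feedthrough, remains open.

\end{document}
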